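# On the Price of Learning without a Mediator in Time-Varying Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-varying zero-sum games, and in general-sum games with a mediator, the cumulative squared equilibrium gap can be bounded by the movement of the equilibria and the second-order variation $V$ of the payoffs. We determine what is achievable in general-sum games without a mediator. For any fixed number $n\ge2$ of players, a sufficiently large constant number of actions, and $1\le V\le T$, the minimax cumulative squared gap over $T$ rounds is
$$\Theta\big(T^{\frac{n-1}{2n}}V^{\frac{n+1}{2n}}\big)\ \text{ for randomized dynamics, and }\ \Theta\big(T^{\frac{n-1}{2n-1}}V^{\frac{n}{2n-1}}\big)\ \text{ for deterministic dynamics.}$$
The lower bounds allow unlimited computation and communication, and hold even when all the games share a correlated equilibrium. For the equilibrium gap, this confirms the suspicion of Anagnostides, Panageas, Farina and Sandholm that their mediator cannot be removed. Up to an arbitrarily small loss in the exponent, the same rates are optimal in identical-interest games.

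## 1 Introduction

When payoffs change from round to round, the natural goal of learning is to stay near an equilibrium of the current game. Anagnostides, Panageas, Farina and Sandholm [APFS23] measure this by the sum of the squared equilibrium gaps, which we call the *cost*. In zero-sum games, they bound the cost of optimistic gradient descent by the movement of the Nash equilibria plus the *second-order* variation $V$ of the payoffs. If the payoffs drift by $\delta$ per round, then $V\le T\delta^2$, so they can travel a total distance of $\sqrt T$ while $V$ stays bounded.

Two further results of [APFS23] each give something up. In potential games, gradient descent has cost bounded by the *first-order* variation, which is of order $T\delta$. In general games the second-order bound survives, in the form $O(1+\mathcal V_{\rm CE}+V)$, where $\mathcal V_{\rm CE}$ is the movement of the correlated equilibria. However, it uses a mediator who correlates the players' actions. The authors suspected that guarantees in terms of $\mathcal V_{\rm CE}$ cannot be had without this agent.

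Computational hardness does not settle the matter, since these bounds treat the size of the game as a constant. Indeed, players who saw the whole payoff tensor after each round could play a Nash equilibrium of the previous game and incur cost $O(1+V)$. In the standard model they see only utility vectors, and to learn about other parts of the game they must move. This leads to our question: *How well can players without a mediator track the equilibria of a slowly changing game, if the only limit is the information they receive?*

### 1.1 Our results

We answer this question up to constant factors. The table shows the cost on sequences with $V\le T\delta^2$, where $T^{-1/2}\le\delta\le1$.

| Dynamics | Cost | $n=2$, $V\le1$ |
|---|---|---|
| With a mediator, if $\mathcal V_{\rm CE}=0$ [APFS23] | $O(T\delta^2)$ | $O(1)$ |
| Gradient descent, identical interests [APFS23] | $O(T\delta)$ | $O(T^{1/2})$ |
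| Best randomized, no mediator (**this paper**) | $\Theta(T\delta^{1+1/n})$ | $\Theta(T^{1/4})$ |
| Best deterministic, no mediator (**this paper**) | $\Theta(T\delta^{1+1/(2n-1)})$ | $\Theta(T^{1/3})$ |

**General-sum games.** Our main result is the pair of lower bounds (Theorem 3.1). They hold with at most 35 actions per player and with $\mathcal V_{\rm CE}=0$. Thus, already for two players, there are sequences on which the mediated dynamics have constant cost, while the worst-case cost of any unmediated dynamics grows polynomially in $T$.

The construction hides two bits in a region of the game that is expensive to observe, and then destroys every equilibrium outside that region. The second bit can be learned cheaply only by players who know the first, and only before the first can be learned cheaply. A separate reduction gives *any* sequence of games a common correlated equilibrium without making its Nash equilibria easier to track (Lemma 3.5).

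**Potential games.** The lower bounds extend to identical-interest games, with an arbitrarily small loss in the exponent (Theorem 3.6). So the $O(T\delta)$ guarantee of gradient descent can be improved by a factor of $\delta^{1/n}$, and in general by no larger power of $\delta$. In particular, it cannot be made second-order.

**Matching upper bounds.** Both rates are attained in all games by playing an equilibrium of an estimated game and occasionally perturbing it (Theorem 3.8). Randomness is used only to decide when to perturb. These bounds are information-theoretic: the players share their observations and compute Nash equilibria.

### 1.2 Further related work

Second-order payoff variation was used for time-varying zero-sum games by Zhang, Zhao, Luo and Zhou [ZZLZ22], on whose work [APFS23] builds. Nash equilibria can also be tracked under strong monotonicity or contraction [DMSV23, YZZ23, HSG24]. In general-sum games, Crippa, Gur and Light [CGL25] show that empirical distributions of play can track correlated and coarse correlated equilibria. We know of no earlier lower bound on the cost, valid for all dynamics under exact utility-vector feedback, that exceeds the order of $1+V$.

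Classical obstacles to learning Nash equilibria either restrict the form of the dynamics [HM03, MPPS23] or let the size of the game grow [HM10, Rub16]. We do neither. Closest in spirit is the work of Fiegel, Ménard, Kozuno, Valko and Perchet [FMKVP26], who exhibit a conflict between gathering information and staying near equilibrium in static zero-sum games with bandit feedback.

Several of our tools have precedents. Independent blocks for lower bounds and restarts for upper bounds are standard in non-stationary optimization [BGZ15]. Our common correlated equilibrium adapts the off-diagonal distribution of Moulin and Vial [MV78]. Long improvement paths in identical-interest games underlie lower bounds for specific algorithms [PPSC23, APPS26]. Our estimator is a noiseless version of least-squares tracking [MVC15].

## 2 Preliminaries

**Notation.** There are $n\ge2$ players with finite action sets $\mathcal A_i$, each of size at least two. Let $\mathcal A=\prod_i\mathcal A_i$. A game $G=(u_1,\dots,u_n)$ is viewed as a vector in $\mathbb R^{n|\mathcal A|}$. It has *identical interests* if $u_1=\dots=u_n$, in which case it is a potential game. Asymptotic notation hides constants that depend only on $n$ and the numbers of actions.

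For a profile $z=(x_1,\dots,x_n)$ of independent mixed strategies, define
$$F_zG=\big(u_i(a_i,x_{-i})\big)_{i,a_i},\qquad \mathrm{EqGap}(G,z)=\max_{i,a_i}\ \big(u_i(a_i,x_{-i})-u_i(z)\big).$$
The map $F_z$ is linear, and
$$|\mathrm{EqGap}(G,z)-\mathrm{EqGap}(G',z)|\le2\|F_z(G-G')\|_\infty\le2\|G-G'\|_\infty. \tag{1}$$

**Unmediated dynamics.** A sequence $G^{(1)},\dots,G^{(T)}$ with payoffs in $[0,1]$ is fixed in advance. In round $t$ the players choose $z^{(t)}$ and observe $F_{z^{(t)}}G^{(t)}$. We allow $z^{(t)}$ to be any measurable function of all the players' past observations and a shared random seed. This includes all the uncoupled dynamics without a mediator in the online model of [APFS23]. The *cost* is
$$\sum_{t=1}^T\mathrm{EqGap}(G^{(t)},z^{(t)})^2.$$
Our constructions have payoffs bounded by a constant. Rescaling them to $[0,1]$ affects only constant factors.

**Variation measures.** The *drift* of a sequence is $\max_t\|G^{(t+1)}-G^{(t)}\|_\infty$. Its second-order variation is $V=\sum_{t<T}\|G^{(t+1)}-G^{(t)}\|_\infty^2$. The quantity $\mathcal V_{\rm CE}$ is the least path length of a sequence of correlated equilibria of the games.

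With a mediator, the sum of the squared correlated-equilibrium gaps can be kept at $O(1+\mathcal V_{\rm CE}+V)$ [APFS23, Theorem 3.9]. On a product distribution, a player's best deviation from the recommendations is a best response. That guarantee is therefore directly comparable with the cost above.

## 3 Tracking equilibria without a mediator

Section 3.1 presents the lower bounds for general-sum games, Section 3.2 extends them to potential games, and Section 3.3 shows that they are tight. The proofs are in Appendix A.

### 3.1 General-sum games

**Theorem 3.1.** *For every $n\ge2$ there are action sets of size at most $35$ for which the following holds, for all sufficiently large $T$ and all $\delta\in[T^{-1/2},1]$.*

1. *Any randomized dynamics have expected cost $\Omega(T\delta^{1+1/n})$ on some sequence with drift at most $\delta$.*
2. *Any deterministic dynamics have cost $\Omega(T\delta^{1+1/(2n-1)})$ on some sequence with $V\le T\delta^2$.*

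*A single distribution, depending only on $n$, is a correlated equilibrium of every game in these sequences.*

We use games $G(s,\theta)$ indexed by a clock $s\in[0,3]$ and two hidden bits $\theta\in\{0,1\}^2$. Every player chooses a *position* $p_i$ from a finite set of reals. Player 1 also chooses guesses $b_1,b_2\in\{0,1\}$. Given thresholds $r_1<r_2$, a set $J$ of players, and a small $\epsilon>0$, wrong guesses incur the penalty
$$-\epsilon\min\{s,1\}\sum_{k=1}^2\mathbb 1\{b_k\ne\theta_k\}\prod_{i\in J}\mathbb 1\{p_i\ge r_k\}. \tag{2}$$
We obtain $G(s,\theta)$ by adding (2) to a base game $G_0(s)$ whose payoffs depend only on the positions. There are two variants.

- In the *general-sum* variant, $J=\{2,\dots,n\}$ and only Player 1 pays the penalty.
- In the *identical-interest* variant, $G_0(s)$ has identical interests, $J=\{1,\dots,n\}$, and everyone pays it.

Define the *exposure* of bit $k$ by $\alpha_k(z)=\max_{i\in J}\Pr_z[p_i\ge r_k]$, so that $\alpha_2\le\alpha_1$. Write $g=\mathrm{EqGap}(G(s,\theta),z)$. We say that gate $k$ is *closed* if $\alpha_k(z)\le16g$, and *open* if $\Pr_z[p_i\ge r_k]\ge1-16g$ for all $i\in J$.

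**Definition 3.2 (Gated family).** Consider such games for all sufficiently small $\epsilon$, on fixed action sets and with uniformly bounded payoffs. They form a *gated family with exponent $\beta\in(0,1]$* if $G_0$ is $O(\epsilon^\beta)$-Lipschitz in $s$ and, whenever $g<\epsilon/16$:

- for $s\in[0,1]$, gate 1 is closed;
- for $s\in[1,2]$, gate 1 is closed or open;
- for $s\in[2,3]$, gate 2 is closed or open;
- for $s=3$, gate 2 is open.

A closed gate reveals very little about its bit, while playing with an open gate amounts to a bet on that bit. Definition 3.2 says that approximate equilibria offer nothing in between.

**Proposition 3.3.** *Suppose that a gated family with exponent $\beta$ exists. Then, on its action sets, items 1 and 2 of Theorem 3.1 hold with the respective bounds*
$$\Omega\big(T\delta^{1+\frac{2-\beta}{n}}\big)\qquad\text{and}\qquad\Omega\big(T\delta^{1+\frac{2-\beta}{2n-\beta}}\big).$$
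*If the family has identical interests, so do the hard sequences.*

In both of our families, strong incentives keep the positions together, while a weak *tilt* pushes them up or down. The tilt is $\lambda_{\rm lo}(s)$ on the lower half of the positions and $\lambda_{\rm hi}(s)$ on the upper half. These functions interpolate linearly between the following values.

| $s$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\lambda_{\rm lo}$ | $-1$ | $-1$ | $-1$ | $+1$ |
| $\lambda_{\rm hi}$ | $-1$ | $-1$ | $+1$ | $+1$ |

Informally, the players can stop at a gate, and inspect its bit cheaply, only when the tilt there vanishes. Gate 2 lies in the upper half, so its turn comes first, at a time when reaching it requires a bet on $\theta_1$. When $\theta_1$ can be inspected, the opportunity to inspect $\theta_2$ has passed.

**Lemma 3.4.** *Let $p_1\in\{0,1\}$ and $p_j\in\{\frac18,\frac38,\frac58,\frac78\}$ for $j\ge2$. Let $r_1=\frac14$ and $r_2=\frac34$. The base utilities*
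$$u_1=\epsilon p_1\big(\lambda_{\rm lo}(s)\mathbb 1\{p_2<\tfrac12\}+\lambda_{\rm hi}(s)\mathbb 1\{p_2>\tfrac12\}\big),\qquad u_j=-(p_1-p_j)^2\quad(j\ge2)$$
*define a general-sum gated family with exponent $1$.*

It remains to supply the common correlated equilibrium.

**Lemma 3.5.** *Fix the action sets. Every game $G$ with payoffs in $[0,1]$ has an extension $G^+$, with payoffs in $[-2,7]$, in which Player $i\in\{1,2\}$ has $4|\mathcal A_i|+3$ actions. There are a constant $\gamma>0$ and a map $z^+\mapsto z$ between profiles, both independent of $G$, such that:*

1. *one fixed distribution is a correlated equilibrium of every $G^+$;*
2. *the extension preserves $\ell_\infty$ distances and identical interests;*
3. *$F_{z^+}G^+$ is determined by $z^+$ and $F_zG$;*
4. *$\mathrm{EqGap}(G^+,z^+)\ge\gamma\,\mathrm{EqGap}(G,z)$.*

By items 3 and 4, any dynamics for the extended games can be simulated in the original games, with cost at most $\gamma^{-2}$ times as large. Theorem 3.1 therefore follows from Proposition 3.3 and Lemmas 3.4 and 3.5. The largest action set has size $4\cdot8+3=35$.

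### 3.2 Potential games

In identical-interest games with drift $\delta$, gradient descent has cost $O(1+T\delta)$ [APFS23, Theorem 3.7]. Although simple dynamics work in these games, their minimax cost is essentially that of general games.

**Theorem 3.6.** *For every $n\ge2$ and $\omega>0$ there are action sets on which Theorem 3.1 holds for identical-interest games, with the respective bounds*
$$\Omega\big(T\delta^{1+\frac1n+\omega}\big)\qquad\text{and}\qquad\Omega\big(T\delta^{1+\frac1{2n-1}+\omega}\big).$$
*The games again share a correlated equilibrium, which depends only on $n$ and $\omega$.*

A natural attempt is to let all players pay for the squared distances between their positions. Under a tilt of size $\rho$, this creates approximate equilibria with gap $O(\rho^2)$ along the whole path: a player who leaves mass of order $\rho$ one step behind can hold back the others. We avoid this with a penalty that starts at $\rho$ and grows geometrically.

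Fix an integer $K\ge1$, and let $R=2K+6$ and $L=8R$. Define $\Gamma$ and $\rho$ by $\epsilon=\Gamma^{-K-2}$ and $\rho=\Gamma^{-K}$. Put
$$\Delta_d=d\min\{1,\rho\Gamma^{|d|-1}\}\quad(d\in\mathbb Z),\qquad \psi\big(\pm(d+\tfrac12)\big)=\sum_{j=1}^d\Delta_j\quad(d\ge0).$$
Let $h_s$ be the continuous function with $h_s(0)=0$, slope $\lambda_{\rm lo}(s)$ on $[0,4R]$, and slope $\lambda_{\rm hi}(s)$ on $[4R,L]$.

**Lemma 3.7.** *Let $p_1\in\{0,1,\dots,L\}$ and $p_j\in\{\frac12,\frac32,\dots,L-\frac12\}$ for $j\ge2$. Let $r_1=2R$ and $r_2=6R$. The common base utility*
$$-\sum_{j=2}^n\psi(p_1-p_j)+\rho\sum_{i=1}^nh_s(p_i) \tag{3}$$
*defines an identical-interest gated family with exponent $K/(K+2)$.*

Theorem 3.6 follows by taking $K$ large and applying Proposition 3.3 and Lemma 3.5.

### 3.3 Matching upper bounds

**Theorem 3.8.** *Fix any action sets and a known $\delta\in[T^{-1/2},1]$.*

1. *There are randomized dynamics with expected cost $O(T\delta^{1+1/n})$ on every sequence with $V\le T\delta^2$. If the drift is at most $\delta$, deterministic dynamics attain the same bound.*
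2. *There are deterministic dynamics with cost $O(T\delta^{1+1/(2n-1)})$ on every sequence with $V\le T\delta^2$.*

In most rounds, the players fit a slowly varying sequence of games to their observations and play an equilibrium of its prediction. About once every $W$ rounds, they perturb their strategies by $\zeta$ and reconstruct the whole game. Utility vectors have degree $n-1$ in the strategies, so this reconstruction amplifies any concurrent change in the game by $\zeta^{-(n-1)}$. The resulting cost is
$$O\big(1+WV+\zeta^2T/W+\zeta^{-2(n-1)}S\big), \tag{4}$$
where $S$ is the part of $V$ that falls in the perturbed rounds. A fixed schedule ensures only $S\le V$, whereas a random schedule gives $\mathbb E S\le V/W$. This accounts for the two exponents. Substituting $\delta=\sqrt{V/T}$ in Theorems 3.1 and 3.8 gives the rates in the abstract.

## 4 Conclusions and future work

We have determined the minimax cost of unmediated learning in time-varying games of fixed size. A fixed correlated equilibrium does not lower it, and identical interests lower the exponent by at most an amount that vanishes as the number of actions grows.

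Our results concern the squared equilibrium gap. They make no claim about whether the regret bounds of [APFS23] need a mediator. It also remains open whether Theorem 3.8 can be matched by players who do not share observations, and whether the loss $\omega$ in Theorem 3.6 is necessary.

## A Omitted proofs

### A.1 Proofs from Section 3.1

Throughout, $\epsilon$ is below a sufficiently small constant.

#### A.1.1 The cost of information

Fix a gated family. Let $k(s)=1$ for $s\le2$ and $k(s)=2$ for $s>2$. Define
$$e(s,z)=\min\{\alpha_{k(s)}(z),\epsilon\}\quad(s<3),\qquad e(3,z)=\epsilon.$$
Let $\vartheta_k(z)$ be the smallest bit such that $\Pr_z[b_k\ne\vartheta_k(z)]\ge1/2$. None of these quantities depends on $\theta$.

**Lemma A.1.** *If $k=k(s)$ and $\theta_k=\vartheta_k(z)$, then $\mathrm{EqGap}(G(s,\theta),z)\ge e(s,z)/16$.*

*Proof.* Let $g$ be the gap. The claim is immediate if $g\ge\epsilon/16$, or if $s<3$ and gate $k$ is closed. In the remaining case, Definition 3.2 shows that $s\ge1$ and gate $k$ is open. By replacing $b_k$ with $\theta_k$, Player 1 gains
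$$\epsilon\Pr[b_k\ne\theta_k\text{ and }p_i\ge r_k\text{ for all }i\in J]\ge\epsilon(\tfrac12-16ng)\ge\epsilon/4.$$
This contradicts $g<\epsilon/16$. ∎

**Lemma A.2.** *Suppose that $\theta$ and $\theta'$ agree outside bit $k$. For every $s$ and $z$ there is a game $D$ such that*
$$F_zD=F_z\big(G(s,\theta)-G(s,\theta')\big),\qquad\|D\|_\infty\le2n\epsilon\,\alpha_k(z)^{n-1}.$$
*In the identical-interest variant, $D$ has identical interests.*

*Proof.* Let $(v_1,\dots,v_n)=F_z(G(s,\theta)-G(s,\theta'))$. Any player who pays (2) has all $n-1$ opponents in $J$. By independence, $\|v_i\|_\infty\le\epsilon\alpha_k(z)^{n-1}$ for every $i$.

In the general-sum variant, give Player $i$ the utility $v_i(a_i)$. In the identical-interest variant, $\bar v=\langle v_i,x_i\rangle$ does not depend on $i$. The common utility $\sum_iv_i(a_i)-(n-1)\bar v$ then has the required feedback and norm. ∎

We call $D$ a *mask*. Against randomized dynamics, we will hide the masks in bounded noise. Let $\varphi(y)=\prod_j\cos^2(\pi y_j/2)\mathbb 1\{|y_j|\le1\}$, a probability density on $\mathbb R^d$.

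**Lemma A.3.** *Let $P$ and $Q$ have densities $\prod_{t=1}^r\varphi(y_t)$ and $\prod_{t=1}^r\varphi(y_t-\xi_t)$, where $\xi_t$ is a function of $y_1,\dots,y_{t-1}$. If $\sum_t\|\xi_t\|_2^2\le1/256$ everywhere, then $\mathrm{TV}(P,Q)\le1/8$.*

*Proof.* In one dimension, $\sqrt\varphi$ is absolutely continuous and $\|(\sqrt\varphi)'\|_{L^2}^2=\pi^2/4$. Hence $\|\sqrt\varphi-\sqrt{\varphi(\cdot-\xi)}\|_{L^2}^2\le\pi^2\xi^2/4$. Expanding the square and multiplying over coordinates gives, in any dimension,
$$\int\sqrt{\varphi(y)\varphi(y-\xi)}\,dy\ge1-\tfrac{\pi^2}8\|\xi\|_2^2.$$
Now integrate $\prod_t\sqrt{\varphi(y_t)\varphi(y_t-\xi_t)}$ from the last variable to the first. By backward induction, the factors $t,\dots,r$ integrate to at least
$$1-\tfrac{\pi^2}8\Big(\tfrac1{256}-\sum_{j<t}\|\xi_j\|_2^2\Big).$$
So the Hellinger affinity $A$ of $P$ and $Q$ is at least $1-\pi^2/2048$. Therefore $\mathrm{TV}(P,Q)\le\sqrt{2(1-A)}\le\pi/32$. ∎

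#### A.1.2 Proof of Proposition 3.3

Let $\rho=\epsilon^\beta$, so that $G(s,\theta)$ is $O(\rho)$-Lipschitz in $s$. Divide time into blocks of $6W$ rounds. Round $t$ of a block uses a small perturbation of $G(s_t,\theta)$, where $s_t=\min\{t/W,6-t/W\}$. Since $G(0,\theta)$ does not depend on $\theta$, each block can have its own bits. Any leftover rounds use $G(0,\theta)$. We will have $W=O(1/\delta)=O(\sqrt T)$, so there are $\Omega(T/W)$ blocks.

**One block.** Let $z_1,z_2,\dots$ be any profiles played in a block, and let $e_t=e(s_t,z_t)$. Let $\tau$ be the first $t$ with $\sum_{j\le t}e_j^2\ge\epsilon^2$. Since $e_{3W}=\epsilon$, we have $\tau\le3W$. Put $\tau_1=\min\{\tau,2W\}$ and $\tau_2=\tau$. For $k\in\{1,2\}$ and $b\in\{0,1\}$, define
$$Y_k^b=\sum_{t\le\tau_k}e_t^2\,\mathbb 1\{k(s_t)=k,\ \vartheta_k(z_t)=b\}.$$
This is a function of $(z_1,\dots,z_{\tau_k})$. By the choice of $\tau$,
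$$\epsilon^2\le\sum_{k,b}Y_k^b\le2\epsilon^2. \tag{5}$$
By Lemma A.1, for every $\theta$ and $k$,
$$\sum_{t\le\tau_k:\ k(s_t)=k}\mathrm{EqGap}(G(s_t,\theta),z_t)^2\ge Y_k^{\theta_k}/256. \tag{6}$$
For $t<\tau_k$ we have $e_t<\epsilon$ and $k(s_t)\le k$, so $\alpha_k(z_t)\le e_t$. The masks $D_t$ for bit $k$ at $(s_t,z_t)$ therefore satisfy
$$\sum_{t<\tau_k}\|D_t\|_\infty^2\le4n^2\epsilon^2\Big(\sum_{t<\tau}e_t^2\Big)^{n-1}\le4n^2\epsilon^{2n}. \tag{7}$$
Finally, (1) implies that for any games $G$ and $D$,
$$\mathrm{EqGap}(G+D,z)^2\ge\tfrac12\mathrm{EqGap}(G,z)^2-4\|D\|_\infty^2. \tag{8}$$

**Deterministic dynamics.** Let $W=\lceil\rho^2\epsilon^{-2n}\rceil$. Having fixed the earlier blocks, simulate the dynamics on the games $G(s_t,(0,0))$. By (5), the simulated profiles have $Y_k^b\ge\epsilon^2/4$ for some $k$ and $b$. Set $\theta_k=b$, and set the other bit to $0$.

In rounds $t<\tau_k$, present $G(s_t,\theta)+D_t$, where the mask $D_t$ makes the feedback at $z_t$ equal to the simulated feedback. In the other rounds, present $G(s_t,\theta)$. The dynamics then play the simulated profiles through round $\tau_k$. By (6), (7) and (8), the block costs at least
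$$\epsilon^2/2048-O(\epsilon^{2n})=\Omega(\epsilon^2).$$

By (7), the block contributes $O(\rho^2/W+\epsilon^{2n})=O(\epsilon^{2n})$ to $V$. Summing over blocks gives $V=O(T\epsilon^{4n-2\beta})$ and cost $\Omega(T\epsilon^{2n+2-2\beta})$. Take $\epsilon=c\,\delta^{1/(2n-\beta)}$ for a small constant $c$. Then $V\le T\delta^2$, $W=O(1/\delta)$, and the cost is as claimed.

**Randomized dynamics.** Let $W=\lceil\rho\epsilon^{-n}\rceil$ and $\sigma=C\epsilon^n$, for a constant $C$ chosen below. Draw $\theta$ uniformly and independently in each block. In round $t$, present $G(s_t,\theta)+\sigma y_t$, where the $y_t$ are independent with density $\varphi$. The noise has one coordinate per payoff entry, or one per action profile in the identical-interest variant. Every realization has drift $O(\rho/W+\sigma)=O(\epsilon^n)$.

Condition on the seed of the dynamics and on all earlier blocks. Extend the dynamics arbitrarily to feedback that cannot occur. We claim that if $\theta$ and $\theta'$ differ only in bit $k$, then the laws of $(z_1,\dots,z_{\tau_k})$ under them are within $1/8$ in total variation.

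To see this, consider the run with bits $\theta'$ and arbitrary noise $y'$. For $t<\tau_k$, let $\xi_t=D_t/\sigma$, where $D_t$ is the mask for $G(s_t,\theta)-G(s_t,\theta')$ at the profile played in that run. Let $\xi_t=0$ otherwise. Then $\xi_t$ depends only on $y'_1,\dots,y'_{t-1}$. By (7), a large enough $C$ ensures that $\sum_t\|\xi_t\|_2^2\le1/256$.

Given $y$, define $y'$ recursively by $y'_t=y_t+\xi_t$. By induction, the runs $(\theta,y)$ and $(\theta',y')$ receive the same feedback before $\tau_k$, and so play the same profiles through $\tau_k$. Since $y'$ has density $\prod_t\varphi(y'_t-\xi_t)$, the claim follows from Lemma A.3.

Each $Y_k^b$ lies in $[0,2\epsilon^2]$. Pairing each $\theta$ with the vector obtained by flipping bit $k$ therefore gives
$$\mathbb E\,Y_k^{\theta_k}\ge\mathbb E\,Y_k^{1-\theta_k}-\epsilon^2/4.$$
Adding these inequalities for $k=1,2$ and using (5), we get $\mathbb E[Y_1^{\theta_1}+Y_2^{\theta_2}]\ge\epsilon^2/4$. By (6) and (8), the expected cost of the block is at least
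$$\epsilon^2/2048-12W\sigma^2=\epsilon^2/2048-O(\epsilon^{n+\beta})=\Omega(\epsilon^2).$$
The expected total cost is thus $\Omega(T\epsilon^{n+2-\beta})$. Take $\epsilon=c\,\delta^{1/n}$ for a small constant $c$, so that the drift is at most $\delta$ and $W=O(1/\delta)$. The random sequence is independent of the seed, so some fixed realization has at least this expected cost. ∎

#### A.1.3 Proof of Lemma 3.4

The base game is bounded and $O(\epsilon)$-Lipschitz in $s$. Suppose that $g<\epsilon/16$, and let $\mu=\Pr[p_1=1]$.

For $j\ge2$, position $q$ has expected utility $-(q-\mu)^2-\mu(1-\mu)$. Let $r\in\{\frac14,\frac12,\frac34\}$. If $\mu\le r-\frac18$, every position above $r$ is worse than the position $r-\frac18$ by at least $\frac1{16}$. Together with the symmetric statement, this gives
$$\mu\le r-\tfrac18\ \Rightarrow\ \Pr[p_j>r]\le16g,\qquad\mu\ge r+\tfrac18\ \Rightarrow\ \Pr[p_j<r]\le16g. \tag{9}$$
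So gate 1 is closed if $\mu\le\frac18$ and open if $\mu\ge\frac38$. Gate 2 is closed if $\mu\le\frac58$ and open if $\mu\ge\frac78$.

Let $f=\lambda_{\rm lo}\Pr[p_2<\frac12]+\lambda_{\rm hi}\Pr[p_2>\frac12]$. The penalty does not involve $p_1$. Considering the deviations that set $p_1$ to $0$ or to $1$ and keep the guesses, we obtain
$$-\mu f<\tfrac1{16},\qquad(1-\mu)f<\tfrac1{16}.$$
The four requirements of Definition 3.2 now follow.

- If $s\le1$, then $f=-1$, so $\mu<\frac18$.
- If $s\le2$ and $\mu\le\frac38$, then (9) gives $f\le-\frac12$, so $\mu<\frac18$.
- If $s\ge2$ and $\mu\ge\frac58$, then (9) gives $f\ge\frac12$, so $\mu>\frac78$.
- If $s=3$, then $f=1$, so $\mu>\frac78$. ∎

#### A.1.4 Proof of Lemma 3.5

Player $i\in\{1,2\}$ chooses either a *plain* action $c\in\{1,2,3\}$ or a *tagged* action $(o_j,a_i)$, where $j\in\{0,1,2,3\}$ and $a_i\in\mathcal A_i$. The other players keep their actions. Define a symmetric function $H$ of the plain actions or tags of Players 1 and 2 by
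$$H(c,c')=-\mathbb 1\{c=c'\},\qquad H(o_j,o_{j'})=6,$$
$$H(o_0,c)=-\tfrac14,\qquad H(o_j,c)=3\cdot\mathbb 1\{c=j\}-2\quad(j\ge1).$$
Every player $i$ has utility
$$u_i^+=H+\mathbb 1\{\text{Players 1 and 2 are both tagged}\}\,u_i(a).$$
Item 2 is immediate.

For item 1, recommend a uniformly random pair of distinct plain actions to Players 1 and 2, and fixed actions to everyone else. No unilateral deviation activates the second term of $u_i^+$, and the other players do not affect $H$. Players 1 and 2 earn $0$ by obeying. Given the recommendation, another plain action earns $-\frac12$, the tag $o_0$ earns $-\frac14$, and any other tag earns at most $-\frac12$.

Given $z^+$, let $\nu_i$ be the probability that Player $i\in\{1,2\}$ is tagged. Obtain $z$ by conditioning both players on being tagged and dropping the tags, using a fixed strategy if $\nu_i=0$. Each entry of $F_{z^+}G^+$ is a known term plus a known multiple of an entry of $F_zG$, which proves item 3. Deviations that change only the original action $a_i$ show that
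$$\mathrm{EqGap}(G^+,z^+)\ge\nu_1\nu_2\,\mathrm{EqGap}(G,z). \tag{10}$$

We next show that no Nash equilibrium of $G^+$ has $\nu_1\nu_2=0$. By symmetry, suppose that $\nu_1=0$. Let $x_c$ and $y_c$ be the probabilities of the plain actions of Players 1 and 2, and let $\nu=\nu_2$. Both players earn $v=\mathbb E H$. Since $u_i\ge0$, any deviation earns at least its $H$ term.

Plain action $c$ earns Player 1 at most $-y_c+\nu$, so $v\le\nu$. The tag $o_0$ earns at least $6\nu-\frac14$. Hence $\nu\le\frac1{20}$. Player 2 therefore uses a plain action, and so $v=-\min_cx_c\le0$. Player 2's tagged deviations show that $v\ge-\frac14$ and that $x_c\le\frac23$ for every $c$. There are two cases.

- If $x$ has full support, then $-\frac14\le v\le-y_c+\nu$ for all $c$. Summing gives $1-\nu\le\frac34+3\nu$, so $\nu\ge\frac1{16}$. This is a contradiction.
- Otherwise $x$ omits exactly one action $c$. Then $v=0$ and $y_c=1-\nu$. The tag $o_c$ earns Player 1 at least $1-\nu+6\nu>0$, again a contradiction.

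The continuous function $\mathrm{EqGap}(G^+,z^+)+\nu_1\nu_2$ is thus positive on the compact set of pairs $(G,z^+)$. Let $2\gamma$ be its minimum. If $\nu_1\nu_2\ge\gamma$, item 4 follows from (10). Otherwise $\mathrm{EqGap}(G^+,z^+)\ge\gamma\ge\gamma\,\mathrm{EqGap}(G,z)$. ∎

### A.2 Proofs from Section 3.2

*Proof of Lemma 3.7.* The utility (3) is uniformly bounded and $O(\rho)$-Lipschitz in $s$, and $\rho=\epsilon^{K/(K+2)}$. Suppose that $g<\epsilon/16$. Since $\epsilon$ is small, $\Gamma$ is large compared with $n$ and $L$.

Define the neighbor sets $\mathcal N_1=\{2,\dots,n\}$ and $\mathcal N_j=\{1\}$ for $j\ge2$. The function $\psi$ is even, and $\psi(y+1)-\psi(y)=\Delta_{y+1/2}$. If Player $i$ moves from $p$ to $p+1$, keeping any guesses, the expected utility therefore increases by at least
$$-\sum_{j\in\mathcal N_i}\mathbb E\,\Delta_{p+1/2-p_j}+\rho\big(h_s(p+1)-h_s(p)\big)-2\epsilon. \tag{11}$$
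The last term accounts for the penalty (2). We use nothing else about that penalty, so each argument below has a mirror image under $p\mapsto L-p$.

**The positions are concentrated.** Let $m_i$ be the average of $\mathbb Ep_j$ over $j\in\mathcal N_i$. Since $|\Delta_d-d|\le K$, expression (11) is at least $\frac32-\rho-2\epsilon\ge1$ whenever $p\le m_i-K-2$. Likewise, a step down gains at least $1$ whenever $p\ge m_i+K+2$. The deviation that makes all these moves shows that
$$\Pr[|p_i-m_i|\ge K+2]\le g.$$
Let $\mu=\mathbb Ep_1$. For $j\ge2$ we have $m_j=\mu$, so $|\mathbb Ep_j-\mu|\le K+2+Lg\le K+3$. Hence $|m_1-\mu|\le K+3$, and
$$\Pr[|p_i-\mu|\ge R-1]\le g\qquad\text{for every }i. \tag{12}$$
So gate 1 is closed if $\mu\le R$ and open if $\mu\ge3R$. Gate 2 is closed if $\mu\le5R$ and open if $\mu\ge7R$.

**The players cannot stop on a slope.** We claim that if $h_s$ has slope $+1$ throughout $[\mu-R,\mu+R]\cap[0,L]$, then $\mu>L-R$. Suppose instead that $\mu\le L-R$.

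Write $P_i(p)=\Pr[p_i=p]$, and call $(i,p)$ *heavy* if $P_i(p)\ge\rho/\Gamma$. Choose a heavy pair $(i,p)$ that maximizes $P_i(p)\Gamma^{-p}$. Since $\rho/\Gamma>g$, (12) gives $|p-\mu|<R-1$. Thus $p+1$ is an available position, and $h_s(p+1)-h_s(p)=1$.

A neighbor $j$ contributes negatively to (11) only through positions $q=p+\frac12-d$ with $1\le d\le L$. If $(j,q)$ is not heavy, then $P_j(q)\Delta_d\le L\rho/\Gamma$. If it is heavy, maximality gives $P_j(q)\le\Gamma^{1/2-d}$, and hence $P_j(q)\Delta_d\le L\rho\Gamma^{-1/2}$. These contributions, together with $2\epsilon$, total at most $\rho/2$.

Now fix a neighbor $j$ and its most likely position $q$. Then $P_j(q)\ge1/(L+1)$, so $(j,q)$ is heavy. By maximality,
$$P_i(p)\ge\Gamma^{p-q}/(L+1).$$
Since $P_i(p)\le1$ and $\Gamma^{1/2}>L+1$, we must have $q=p+\frac12+\ell$ for an integer $\ell\ge0$. Moving all of Player $i$'s mass from $p$ to $p+1$ therefore gains at least
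$$P_i(p)\Big(\frac\rho2+\frac{\Delta_\ell}{L+1}\Big).$$
If $\ell\le K+1$, the second factor is at least $\rho\Gamma^{\ell-1}/(L+1)$, so the gain is at least $\rho\Gamma^{-3/2}/(L+1)^2$. If $\ell>K+1$, then $\Delta_\ell\ge1$, and heaviness gives a gain of at least $\rho\Gamma^{-1}/(L+1)$. Both bounds exceed $\epsilon=\rho\Gamma^{-2}$, which is a contradiction.

This proves the claim. By its mirror image, slope $-1$ throughout the same interval implies $\mu<R$.

**The gates.** If $s\le1$, the slope is $-1$ everywhere, so $\mu<R$. If $s\le2$, then $\mu\le3R$ implies $\mu<R$. If $s\ge2$, then $\mu\ge5R$ implies $\mu>7R$. If $s=3$, the slope is $+1$ everywhere, so $\mu>7R$. By (12), these are the four requirements of Definition 3.2. ∎

### A.3 Proofs from Section 3.3

Write $V[r,r']=\sum_{t=r}^{r'-1}\|G^{(t+1)}-G^{(t)}\|_\infty^2$ and $N=|\mathcal A|$. We first show how to play from an estimate of the game, and then how to obtain one.

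**Lemma A.4.** *Given an integer $M\ge1$ and an estimate $\hat G$ of $G^{(r)}$, there is a deterministic rule whose cost in rounds $r+1,\dots,r+\ell$, for any $\ell\le M$, is*
$$O\big(\|G^{(r)}-\hat G\|_\infty^2+M\,V[r,r+\ell]\big).$$

*Proof.* Let $w=(w_0,\dots,w_M)$, where $w_0=(G^{(r)}-\hat G)/\sqrt M$, $w_j=G^{(r+j)}-G^{(r+j-1)}$ for $1\le j\le\ell$, and $w_j=0$ for $j>\ell$. Then
$$G^{(r+j)}=\hat G+B_jw,\qquad\text{where }B_jw=\sqrt M\,w_0+w_1+\dots+w_j.$$
The linear map $B_j$ has Euclidean operator norm at most $\sqrt{2M}$.

Each observation gives linear equations in $w$. Let $\hat w^j$ be the minimum-norm solution of the equations from rounds $r+1,\dots,r+j-1$. In round $r+j$, play a Nash equilibrium $z$ of $\hat G+B_j\hat w^j$. The next solution $\hat w^{j+1}$ agrees with the feedback of this round. By (1),
$$\mathrm{EqGap}(G^{(r+j)},z)\le2\|F_zB_j(w-\hat w^j)\|_\infty=2\|F_zB_j(\hat w^{j+1}-\hat w^j)\|_\infty\le2\sqrt{2M}\,\|\hat w^{j+1}-\hat w^j\|_2.$$
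The vectors $\hat w^j$ are the orthogonal projections of $w$ onto an increasing sequence of subspaces. Their increments are orthogonal, so the cost is at most $8M\|w\|_2^2$. ∎

**Lemma A.5.** *Suppose that $z=(x_i)_i$ is played in round $r$, and let $\zeta\in(0,1]$. In the next $N$ rounds, play the profiles $(y_i^{a_i})_i$ for $a\in\mathcal A$, where $y_i^b=(1-\zeta)x_i+\zeta\mathbf e_b$ and $\mathbf e_b$ is the pure strategy $b$. These rounds cost*
$$O\big(\mathrm{EqGap}(G^{(r)},z)^2+\zeta^2+V[r,r+N]\big).$$
*They yield an estimate $\hat G$ with $\|G^{(r+N)}-\hat G\|_\infty^2=O(\zeta^{-2(n-1)}V[r,r+N])$.*

*Proof.* Any two of the games $G^{(r)},\dots,G^{(r+N)}$ differ by at most $\eta=\sqrt{N\,V[r,r+N]}$. The gap is $O(1)$-Lipschitz in both the game and the profile, which gives the bound on the cost.

For the estimate, note that $x_i=\sum_bx_i(b)y_i^b$. Hence
$$\mathbf e_b=\zeta^{-1}\Big(y_i^b-(1-\zeta)\sum_{b'}x_i(b')y_i^{b'}\Big),$$
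and the coefficients on the right have total absolute value at most $2/\zeta$. By multilinearity, each payoff $u_i(a)$ is a known linear combination of entries of Player $i$'s utility vectors at the $N$ profiles. Its coefficients have total absolute value at most $(2/\zeta)^{n-1}$. Substituting the observed vectors for those of $G^{(r+N)}$ introduces an error of at most $(2/\zeta)^{n-1}\eta$. ∎

*Proof of Theorem 3.8.* Divide time into *slots* of $N+1$ rounds, and group them into *frames* of $W$ slots. Select one slot in each complete frame. In its last $N$ rounds, apply Lemma A.5 to the profile played in its first round.

In all other rounds, use Lemma A.4 with $M=2W(N+1)$, restarting from each new estimate. No stretch of such rounds is longer than $M$. Initially take $\hat G=0$, with the convention $G^{(0)}=G^{(1)}$.

Let $S\le V$ be the total variation within the selected slots. By the two lemmas, the rounds that use Lemma A.4 cost $O(1+WV+\zeta^{-2(n-1)}S)$. The remaining rounds cost at most a constant multiple of this, plus $O(\zeta^2T/W+S)$. This proves (4).

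For item 1, set $\zeta=\delta^{1/n}$ and $W=\lceil\zeta^{-(n-1)}\rceil$. Select each slot uniformly at random within its frame, so that $\mathbb ES\le V/W\le T\delta^2/W$. If the drift is at most $\delta$, any fixed selection also has $S\le T\delta^2/W$. In either case, every term of (4) is $O(T\delta^{1+1/n})$ in expectation.

For item 2, set $\zeta=\delta^{1/(2n-1)}$ and $W=\lceil\zeta^{-2(n-1)}\rceil$, and select the first slot of each frame. Since $S\le V\le T\delta^2$, every term of (4) is $O(T\delta^{1+1/(2n-1)})$. ∎
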